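\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{The index-energy relation of anisotropic Gaussian fields
on large-dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an isotropic Gaussian landscape of large dimension, the fraction $\alpha$
of unstable directions at a typical critical point vanishes at a threshold
energy with exponent $3/2$. Simulations of glass formers suggest a linear law
instead. We prove that anisotropy cannot produce this law. We consider
stationary Gaussian fields whose normalized mean-square Hessian stays bounded
as the dimension grows, and count critical points on average. A threshold
exists if and only if the crossing term in the fourth moment of the Hessian
tends to zero. In that case a variational formula gives $\alpha$ at all
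negative energies, and $\alpha$ vanishes at least as fast as the power $3/2$
of the distance to the threshold. We find the optimal amplitude and show that
every larger exponent occurs. For a bound that is uniform over all these
landscapes, the best exponent is $5/4$.
\end{abstract}
\maketitle

The index of a critical point of a potential, the number of negative
eigenvalues of its Hessian, tends to fall with the energy. This relation is
central to the geometric picture of the glass transition. Simulations of
glass formers have suggested that the fraction $\alpha$ of unstable directions
falls linearly to zero at a threshold energy \cite{num}, although localized
unstable modes cast doubt on the sharpness of the threshold \cite{local}. The
solvable benchmark is the isotropic Gaussian field. Building on the work of
Fyodorov \cite{fyod}, Bray and Dean \cite{BD} counted its critical points by
energy and index, and found a threshold at which $\alpha$ vanishes with
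exponent $3/2$. They suggested that either the Gaussian landscape is unlike
that of a glass former, or the numerical sampling is biased. Their landscape
is isotropic as well as Gaussian, however, and a potential built from few-body
forces is far from isotropic in configuration space. Could some other
translation-invariant Gaussian landscape obey the linear law? In this Letter
we show that none does, provided the Hessian remains of order one in the sense
of Eq.~(\ref{kappa}) below.

Rigorous high-dimensional counts by index exist for isotropic fields and for
fields with isotropic increments \cite{iso}. Linear images of isotropic fields
\cite{linear} have the same index-energy relation as the original field. The
total complexity of superpositions of random plane waves was studied in
\cite{waves}. The work closest to ours is that of Ben Arous, Bourgade and
McKenna \cite{BBM}. For the elastic manifold and for an isotropic field in an
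anisotropic well, they obtained variational formulas for the numbers of
critical points and of minima, together with universal exponents at the
transition where these numbers cease to be exponential. Their Hessians have a
fixed number of collective modes. Here no such structure is assumed, and we
resolve both the index and the energy.

Let $\phi$ be a smooth, centered, stationary Gaussian field on
$\mathbb{R}^N$ with nondegenerate gradient, and let $H$ be its Hessian. By a
choice of the unit of energy and a linear change of coordinates we arrange that
\begin{equation}
\langle\phi^2\rangle=N,\qquad
\langle\partial_i\phi\,\partial_j\phi\rangle=\delta_{ij}.
\label{norm}
\end{equation}
We consider any sequence of such fields with $N\to\infty$. Our one assumption
is the matrix inequality
\begin{equation}
\langle H^2\rangle\le\kappa I ,
\label{kappa}
\end{equation}
with $\kappa$ independent of $N$. We write ${\cal I}(H)$ for the index of $H$
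and $\tr=N^{-1}\Tr$, and we identify scalars with multiples of $I$.

At a given point the gradient is independent of $(\phi,H)$. By the Kac-Rice
formula \cite{KR}, the mean fraction of unstable directions among critical
points of energy at most $N\epsilon$ is therefore
\begin{equation}
\alpha_N(\epsilon)=
\frac{\langle|\det H|\,{\cal I}(H)\,{\bf 1}_{\phi\le N\epsilon}\rangle}
{N\langle|\det H|\,{\bf 1}_{\phi\le N\epsilon}\rangle}.
\label{alpha}
\end{equation}
This is a ratio of average counts with a flat measure, as in \cite{BD}. For the
isotropic covariance $Nf(|{\bf x}-{\bf y}|^2/2N)$, Eq.~(\ref{norm}) reads
$f(0)=-f'(0)=1$. If $f''(0)=b^2\ge1$, the threshold of \cite{BD} is
$\epsilon_c=-(b+1/b)$, and at negative energies
$\alpha=\alpha_{sc}(\epsilon/\epsilon_c)$, where
\begin{equation}
\alpha_{sc}(y)=\frac2\pi\int_y^1\sqrt{1-u^2}\,du
\sim\frac{4\sqrt2}{3\pi}(1-y)^{3/2}\quad(y\uparrow1),
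\label{sc}
\end{equation}
and $\alpha_{sc}(y)=0$ for $y\ge1$. For a general field the decisive quantity is
\begin{equation}
\tau_N=\frac1N\sum_{ijkl}\langle H_{ij}H_{kl}\rangle^2
=\langle\tr H^4\rangle-2\tr\left(\langle H^2\rangle^2\right).
\end{equation}
It is the contribution of the crossing Wick pairing, the type of term that
measures the departure of a Gaussian matrix from free probability \cite{free}.
For the isotropic field it is $O(1/N)$.

\medskip\noindent
{\bf Theorem.} {\em Assume (\ref{norm}) and (\ref{kappa}), and put
$\alpha(\epsilon)=\limsup_N\alpha_N(\epsilon)$.

(i) If $\liminf\tau_N>0$, then $\liminf\alpha_N(\epsilon)>0$ for every
$\epsilon$. If $\tau_N\to0$, then $\alpha(\epsilon)=0$ for
$\epsilon\le-(\kappa^{1/2}+\kappa^{-1/2})$.

(ii) Suppose that $\alpha(\epsilon_0)=0$ for some $\epsilon_0<0$. Then
$\epsilon_0\le-2$, $\alpha(\epsilon)=0$ for all $\epsilon\le\epsilon_0$, and
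\begin{equation}
\limsup_{\epsilon\downarrow\epsilon_0}
\frac{\alpha(\epsilon)}{(1-\epsilon/\epsilon_0)^{3/2}}
\le\frac{4\sqrt2}{3\pi}K,\qquad
K=\begin{cases}\dfrac{2}{3(1-\zeta)\sqrt{3\zeta}}&\text{if }0<\zeta<1/3,\\[2mm]
1&\text{otherwise,}\end{cases}
\label{threehalves}
\end{equation}
where $\zeta=(1-4/\epsilon_0^2)^{1/2}$. Moreover, for $\epsilon_0<\epsilon<0$,
\begin{equation}
\alpha(\epsilon)\le\frac1{\sqrt2}
\left(1-\frac{\epsilon^2}{\epsilon_0^2}\right)^{5/4}.
\label{fivefourths}
\end{equation}

(iii) For each $\epsilon_0\le-2$ some such sequence of fields gives equality in
(\ref{threehalves}). For each $\chi\ge3/2$ some such sequence has
$\alpha(\epsilon)$ of exact order $(\epsilon-\epsilon_0)^\chi$ near its
threshold $\epsilon_0$. The exponent in (\ref{fivefourths}) cannot be
increased, whatever absolute constant replaces $1/\sqrt2$.}
\medskip

We begin with the correlators. If $\mu$ is the spectral measure of $\phi$, then
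$\langle\phi H\rangle=-\int pp^Td\mu(p)=-I$ and
$\langle H_{ij}H_{kl}\rangle=\int p_ip_jp_kp_l\,d\mu(p)$. The first identity
gives the Gaussian shift formula
\begin{equation}
\langle\psi(H)\,e^{-\beta\phi}\rangle
=e^{N\beta^2/2}\langle\psi(H+\beta)\rangle .
\label{tilt}
\end{equation}
By the Richter-Tchakaloff theorem \cite{tchak}, a finite measure with finite
fourth moments has the same moments up to degree four as some finitely
supported positive measure $\sum_jm_j\delta_{p^{(j)}}$. Apply this to $\mu$,
discard any atom at the origin, and put $k_j=m_j^{1/4}p^{(j)}$ and
$w_j=m_j^{1/2}$. Then $H$ has the law of $J(g)$, where $g$ is a standard
Gaussian vector and
\begin{equation}
J(a)=\sum_ja_jk_jk_j^T,\qquad J(w)=I,\qquad|w|^2\le N.
\end{equation}
On symmetric matrices the adjoint map is $(J^*M)_j=k_j^TMk_j$. The covariance
operator
\begin{equation}
T[M]=JJ^*M=\langle H\Tr(MH)\rangle
\end{equation}
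preserves positivity and has $T[I]=\langle H^2\rangle$. The sum of its squared
eigenvalues is $N\tau_N=\sum_{ij}(k_i\cdot k_j)^4$. Since
$(k^TMk)^2\le|k|^2k^TM^2k$, we have
\begin{equation}
|J^*M|^2\le\kappa\Tr M^2,\qquad\text{and hence}\qquad
\Tr J(a)^2\le\kappa|a|^2.
\label{Jnorm}
\end{equation}
Taking $a=w$ shows that $\kappa\ge1$. We also have
\begin{equation}
\langle\det(H+\beta)\rangle=\beta^N,\qquad
\langle(\det H)^2\rangle\le\kappa^N,\qquad
\langle e^{\Tr H^2/4\kappa}\rangle\le e^{N/2}.
\label{moments}
\end{equation}
The first identity, familiar from Euler characteristic calculations \cite{KR},
holds because the determinant is affine in each $g_j$. For the second, let
$D_S$ be the determinant of an $N$-element subfamily $S$ of the $k_j$. The
Cauchy-Binet formula and Hadamard's inequality give
$\langle(\det H)^2\rangle=\sum_SD_S^4\le\sum_SD_S^2\prod_{j\in S}|k_j|^2
=\det T[I]$. The third holds because $\Tr H^2$ is a quadratic form in $g$ with
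eigenvalues at most $\kappa$ and trace at most $\kappa N$.

We first prove that there is no threshold when $\tau_N\ge\tau_0>0$. The
mechanism is that of the independent-subsystem arguments in \cite{local}. There
are of order $N$ directions, each of which can be made unstable at a cost of
order one, and the entropy of choosing a few of them outweighs the cost. Here
the directions are not independent, and the weight $|\det H|$ must be
controlled. Fix $\epsilon$. Until Eq.~(\ref{gain}), constants depend only on
$\kappa$, $\tau_0$ and $\epsilon$, and $N$ is large.

To find the directions, let
$q(u)=\langle(u^THu)^2\rangle=\sum_j(k_j\cdot u)^4\le\kappa|u|^4$ and
$\delta=\tau_0/16\kappa$. Take a maximal orthonormal family $u_1,\dots,u_m$ with
$q(u_l)\ge\delta$, and let $\Pi$ project on its span. On the orthogonal
complement $q(u)\le\delta|u|^4$, so
\begin{equation}
N\tau_N=\sum_jq(k_j)\le8\sum_j\left(\kappa|\Pi k_j|^4+\delta|k_j|^4\right)
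\le8\kappa^2m+8\kappa\delta N .
\end{equation}
Thus $m\ge cN$ with $c=\tau_0/16\kappa^2$.

For an event $E$ put
$W(E)=\langle|\det H|\,{\bf 1}_{\phi\le N\epsilon}{\bf 1}_E\rangle$, and let
$W$ be the total weight. For $\beta>0$, Eqs.~(\ref{tilt}) and (\ref{moments})
and the Cauchy-Schwarz inequality give
\begin{equation}
\beta^Ne^{N\beta^2/2}\le\langle|\det H|e^{-\beta\phi}\rangle
\le\kappa^{N/2}e^{-N\beta\epsilon}+W^{1/2}\kappa^{N/4}e^{2N\beta^2}.
\end{equation}
A large fixed $\beta$ shows that $W\ge e^{-CN}$. By (\ref{moments}) and
Cauchy-Schwarz we may then fix $L$ so that the event on which $|\phi|>LN$ or
$\Tr H^2>L^2N$ has weight at most $e^{-N}W$. Let $n=\lfloor\rho N\rfloor$, where
the small number $\rho$ will be chosen last, and let
\begin{equation}
\Omega=\{\phi\le N\epsilon,\ |\phi|\le LN,\ \Tr H^2\le L^2N,\ \det H\ne0,\
{\cal I}(H)\le n^2/N\}.
\end{equation}
On $\Omega$ the index is at most $n$, and the negative part of $H$ satisfies
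$\Tr H_-\le[{\cal I}(H)\Tr H^2]^{1/2}\le Ln$.

Let $B_l=T[u_lu_l^T]\ge0$, so that $\Tr B_l\le\kappa$, $u_l^TB_lu_l\ge\delta$
and $\sum_lB_l\le\kappa I$. For a set $S\subset\{1,\dots,m\}$ of size $n$, put
$B_S=\sum_{l\in S}B_l$ and consider the shift
\begin{equation}
H'=H+x-tB_S,\qquad\phi'=\phi-xN+tn .
\end{equation}
These increments are the covariances of $H$ and $\phi$ with
$Y=-x\phi-t\sum_{l\in S}u_l^THu_l$. Hence, for $\psi\ge0$,
\begin{equation}
\langle\psi(\phi,H)\rangle
=\langle\psi(\phi',H')\,e^{-Y-\langle Y^2\rangle/2}\rangle .
\label{CM}
\end{equation}
We shall average uniformly over $x\in[x_0,2x_0]$ and $t\in[t_0,2t_0]$, using
the inequality
\begin{equation}
\int_1^2\ln|1-uy|\,du\ge-C_0\min(1,|y|)\qquad(y\in\mathbb{R}).
\label{cartan}
\end{equation}
It holds because the left side is continuous, is $O(|y|)$ at the origin, and
tends to $+\infty$ with $|y|$. We choose
\begin{equation}
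L_1=\frac{2L}{\sqrt c},\qquad t_0=\frac{L_1+2}{\delta},\qquad
x_0=t_0\left(2+\frac{4C_0\kappa}{c}\right)\frac nN ,
\end{equation}
and require $\rho$ to be small enough that $2x_0\le1$. Note that
$\phi'\le\phi$.

On $\Omega$, let $\Gamma$ equal $(H+x_0)^{-1}$ on the positive spectral subspace
of $H$ and zero on the negative one. Call $l$ good if $|u_l^THu_l|\le L_1$ and
$\Tr(B_l\Gamma)\le4\kappa\Tr\Gamma/(cN)$. By Markov's inequality each condition
fails for at most $m/4$ values of $l$, so at least $m/2$ values are good.
Suppose that $S$ consists of good indices. Then $|Y|+\langle Y^2\rangle\le Cn$,
and $H'$ belongs to
\begin{equation}
E_S=\{X:\ u_l^TXu_l\le-1\text{ for all }l\in S,\ \ \Tr X_-\le C_1n\},
\qquad C_1=L+2\kappa t_0 .
\end{equation}
A matrix $X$ has $u_l^TXu_l\le-1$ for at most $\Tr X_-$ values of $l$. It
therefore lies in at most $2^{C_1n}$ of the sets $E_S$.

It remains to compare the determinants. For positive eigenvalues $\lambda$ of
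$H$ we use $\ln(1+x/\lambda)\ge x_0/(\lambda+x_0)$, and for negative ones we use
(\ref{cartan}). The $x$-average of $\ln|\det(H+x)/\det H|$ is thus at least
$x_0\Tr\Gamma-C_0n$. Next, for almost every $x$ we have
$\det H'/\det(H+x)=\prod_i(1-ty_i)$, where the $y_i$ are the eigenvalues of
$B_S^{1/2}(H+x)^{-1}B_S^{1/2}$. Up to a perturbation of rank at most $n$, this
matrix lies between $0$ and $B_S^{1/2}\Gamma B_S^{1/2}$. Weyl's inequality for
singular values gives
\begin{equation}
C_0\sum_i\min(1,t_0|y_i|)\le C_0n+C_0t_0\Tr(B_S\Gamma)\le C_0n+x_0\Tr\Gamma .
\end{equation}
By (\ref{cartan}) this bounds the loss in the $t$-average, and the terms in
$\Tr\Gamma$ cancel. By Jensen's inequality the average of $|\det H'|$ is at
least $e^{-2C_0n}|\det H|$. Applying (\ref{CM}) to each $W(E_S)$, averaging,
and summing over $S$, we obtain
\begin{equation}
2^{C_1n}\,W\ge\sum_SW(E_S)\ge e^{-Cn}\left(\frac{m}{2n}\right)^nW(\Omega).
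\label{gain}
\end{equation}
The constants do not depend on $\rho$, while $m/2n\ge c/2\rho$. A small $\rho$
therefore gives $W(\Omega)\le e^{-n}W$. All but a vanishing fraction of the
weight then has index greater than $n^2/N$, so
$\liminf\alpha_N(\epsilon)\ge\rho^2$. This proves the first half of (i). Applied
to subsequences, it shows that the hypothesis of (ii) forces $\tau_N\to0$.

We now assume $\tau_N\to0$ and compute the generating function of energy and
index. From here on $\beta$ ranges over a compact subset of $(0,\infty)$ and
$|s|\le1$, and all estimates are uniform in both. Write $s=\cot\theta$ with
$\pi/4\le\theta\le3\pi/4$, and $\omega=e^{i\theta}$. For a matrix $Z$ whose
eigenvalues $\lambda_i$ avoid $(-\infty,0]$, let
\begin{equation}
\ell(Z)={\rm Re}\left[(1+is)\Tr\ln Z\right]
=\sum_i\left(\ln|\lambda_i|-s\arg\lambda_i\right).
\end{equation}
For vectors $a$ with nonnegative entries define
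\begin{equation}
F_{\beta,s}(a)=\ell\left(\beta+\omega J(a)\right)-\tfrac12|a|^2,\qquad
V(\beta,s)=\frac1N\max_{a\ge0}F_{\beta,s}(a).
\end{equation}
We claim that
\begin{equation}
\frac1N\ln\left\langle|\det(H+\beta)|\,e^{-\pi s{\cal I}(H+\beta)}\right\rangle
=V(\beta,s)+o(1).
\label{var}
\end{equation}

The proof is a Hamilton-Jacobi interpolation of the kind used for spin glasses
\cite{HJ}. Fix $\eta>0$, and for $a\ge0$ and $0\le t\le1$ let
\begin{equation}
Z=\beta+\sqrt t\,H+\omega\left(\eta+J(a)\right),\qquad
\Phi(a,t)=\ln\langle e^{\ell(Z)}\rangle .
\end{equation}
Since ${\rm Im}\,Z\ge\eta\sin\theta$, we have $\|Z^{-1}\|\le\sqrt2/\eta$, and the
real symmetric matrix $R=-{\rm Im}(Z^{-1})/\sin\theta$ satisfies
$0<R\le2/\eta$. The phase $\omega$ was chosen so that
$(1+is)\omega=i/\sin\theta$. The derivative of $\ell$ in a direction $\omega X$,
with $X$ real symmetric, is consequently $\Tr(RX)$.

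Put $\xi=J^*R$ and $z_j=k_j^TZ^{-1}k_j$. The second derivative of $e^\ell$ in the
real direction $k_jk_j^T$ is $e^\ell$ times
\begin{equation}
\left({\rm Re}[(1+is)z_j]\right)^2-{\rm Re}[(1+is)z_j^2]
=(1+s^2)({\rm Im}\,z_j)^2=\xi_j^2 .
\end{equation}
Let $\langle\cdot\rangle_*$ and $\Cov_*$ refer to the Gaussian law reweighted by
$e^{\ell(Z)}$. Gaussian integration by parts and direct differentiation give
\begin{equation}
\partial_t\Phi=\tfrac12\langle|\xi|^2\rangle_*,\qquad
\nabla_a\Phi=\langle\xi\rangle_*,\qquad
\nabla_a^2\Phi=\Cov_*(\xi)+\langle\nabla_a^2\ell\rangle_* .
\end{equation}
By (\ref{Jnorm}), $|\xi|^2\le4\kappa N/\eta^2$. The second derivative of $\ell$
along a vector $y$ in $a$-space is bounded in absolute value by
$\sqrt2\,|\Tr[(Z^{-1}J(y))^2]|\le3\kappa|y|^2/\eta^2$.

Now consider, for $t<1$,
\begin{equation}
\Xi(t)=\max_{a\ge0}\left[\Phi(a,t)-\frac{|a|^2}{2(1-t)}\right].
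\end{equation}
Because $\nabla_a\Phi$ is bounded, the maximum is attained, $\Xi$ is locally
Lipschitz, and $\Xi(t)\to\Phi(0,1)$ as $t\to1$. Because every $\xi_j$ is
positive, a maximizer has no zero entry. The first and second order conditions
there read
\begin{equation}
a=(1-t)\langle\xi\rangle_*,\qquad
\Cov_*(\xi)\le\frac1{1-t}+\frac{3\kappa}{\eta^2}.
\end{equation}
By the envelope theorem, $\Xi'(t)=\frac12\Tr\Cov_*(\xi)$ for almost every $t$.
At most $N\tau_N^{1/3}$ eigenvalues of $J^*J$ exceed $\tau_N^{1/3}$. The
projection of $\xi=J^*R$ on the remaining eigenspaces has squared norm at most
$\tau_N^{1/3}\Tr R^2$. It follows that
\begin{equation}
0\le\frac2N\,\Xi'(t)\le\min\left\{\frac{4\kappa}{\eta^2},\
\tau_N^{1/3}\left(\frac1{1-t}+\frac{3\kappa+4}{\eta^2}\right)\right\},
\end{equation}
and so $0\le\Phi(0,1)-\Xi(0)\le o(N)$ for each fixed $\eta$.

To remove $\eta$, note that when $Z=\beta+\omega A$ with $A\ge0$,
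\begin{equation}
R=A\left(\beta^2+2\beta A\cos\theta+A^2\right)^{-1},\qquad0\le R\le2/\beta .
\label{R}
\end{equation}
Hence $NV\le\Xi(0)\le NV+2N\eta/\beta$. Also $\partial_\eta\ell=\Tr R>0$, so as
$\eta\downarrow0$ the quantity $\Phi(0,1)/N$ decreases to the left side of
(\ref{var}). That side is therefore at least $V$, and at most
$V+2\eta/\beta+o(1)$ for every $\eta$. This proves (\ref{var}).

To extract the index we must show that $V$ is differentiable, uniformly in $N$.
Let $a$ maximize $F_{\beta,s}$, let $A=J(a)$, and take $R$ from (\ref{R}). The
gradient of $F_{\beta,s}$ is $J^*R-a$, and $J^*R\ge0$. Thus, even if $a$ has zero
entries,
\begin{equation}
a=J^*R,\qquad A=T[R],\qquad\|A\|\le2\kappa/\beta,\qquad
|a|^2=\Tr(RA)\le CN.
\label{stat}
\end{equation}
For $c\ge0$ and $0\le v\le1$ define
\begin{equation}
v(c)=\frac{c^2}{\beta^2+c^2},\qquad
G(v)=\int_0^v\sqrt{\frac u{1-u}}\,du=\pi\alpha_{sc}\left(\sqrt{1-v}\right).
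\end{equation}
One has $G(v(c))=\arctan(c/\beta)-\beta c/(\beta^2+c^2)$, and at $s=0$
\begin{equation}
\partial_\beta\,\ell(\beta+\omega c)=\frac{1-v(c)}\beta,\qquad
\partial_s\,\ell(\beta+\omega c)=-G(v(c)).
\label{derivs}
\end{equation}
We need the following stability property. Suppose that $a$ maximizes
$F_{\beta,0}$, and that $a'\ge0$ satisfies $|a'|^2\le CN$ and
$F_{\beta,0}(a')\ge F_{\beta,0}(a)-\gamma N$, with $0<\gamma<1/4$. Then, for
$\psi=v$ and for $\psi=G\circ v$,
\begin{equation}
|\tr\psi(J(a'))-\tr\psi(J(a))|\le C\gamma^{1/4}.
\label{stab}
\end{equation}

The reason is that $F_{\beta,0}$ is concave in the variables $a_j^2$. (A hidden
concavity also plays a central role in \cite{BBM}.) Let
$a_j(t)^2=(1-t)a_j^2+ta_j'^2$ and $A=J(a(t))$. Omit the indices with
$a_j=a_j'=0$, and work on the range of $A$, which is the same for all $0<t<1$.
Since $\ddot a_j=-\dot a_j^2/a_j$,
\begin{equation}
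\begin{pmatrix}A&\dot A\\ \dot A&-\ddot A\end{pmatrix}
=\sum_j\frac1{a_j}\begin{pmatrix}a_jk_j\\ \dot a_jk_j\end{pmatrix}
\begin{pmatrix}a_jk_j\\ \dot a_jk_j\end{pmatrix}^{T}\ge0,
\qquad\text{so}\qquad-\ddot A\ge\dot AA^{-1}\dot A .
\label{schur}
\end{equation}
Put $F(t)=F_{\beta,0}(a(t))=\frac12\Tr\ln(\beta^2+A^2)-\frac12|a(t)|^2$, whose
last term is linear in $t$. Use an eigenbasis of $A$, with eigenvalues $c_i$,
and write $P_i=\beta^2+c_i^2$. Second order perturbation theory and
(\ref{schur}) give
\begin{align}
\ddot F&=\sum_{il}\frac{\beta^2-c_ic_l}{P_iP_l}\dot A_{il}^2
+\sum_i\frac{c_i}{P_i}\ddot A_{ii}\nonumber\\
&\le\sum_{il}\frac{\dot A_{il}^2}{P_iP_l}
\left[\beta^2-c_ic_l-\frac{c_i^2P_l+c_l^2P_i}{2c_ic_l}\right]
\le-2\sum_{il}\frac{c_ic_l}{P_iP_l}\dot A_{il}^2 .
\end{align}
Both choices of $\psi$ satisfy $|\psi'(c_i)|\le2c_i/P_i\le1/\beta$. By
Cauchy-Schwarz, $(\frac d{dt}\tr\psi(A))^2\le-2\ddot F/N$.

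As $F$ is concave, is largest at $0$, and drops by at most $\gamma N$, we have
$-\gamma N/h\le\dot F\le0$ on $[h,1-h]$. On that interval $\tr\psi(A)$ therefore
varies by at most $\sqrt{2\gamma/h}$. On each of the two end intervals $a(t)$
moves a distance at most $[h(|a|^2+|a'|^2)]^{1/2}$, so by (\ref{Jnorm})
$\tr\psi(A)$ varies by at most $C\sqrt h$. The choice $h=\sqrt\gamma$ proves
(\ref{stab}).

Taking $A=J(a)$ at a maximizer of $F_{\beta,0}$, we now define
\begin{equation}
d=\tr v(A),\qquad\hat\epsilon_N(\beta)=-\beta-\frac{1-d}\beta,\qquad
\hat\alpha_N(\beta)=\frac1\pi\tr G(v(A)).
\label{param}
\end{equation}
Let $\Delta=|\beta'-\beta|+|s|$. By the bounds in (\ref{stat}), a maximizer of
$F_{\beta',s}$ qualifies as $a'$ in (\ref{stab}) with $\gamma=O(\Delta)$. Hence
the quantities (\ref{param}) do not depend on the choice of maximizer and are
continuous in $\beta$. Evaluating $F_{\beta',s}$ at both maximizers and using
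(\ref{derivs}) gives
\begin{equation}
V(\beta',s)=V(\beta,0)+(\beta'-\beta)\frac{1-d}\beta
-\pi s\,\hat\alpha_N(\beta)+O(\Delta^{5/4}).
\label{expand}
\end{equation}

We also need an upper bound on $\partial_\beta V$. For any $a$ with positive
entries, let $a_j(t)^2=a_j^2+tw_j^2$ and $A=J(a(t))$. The Schur complement
argument of (\ref{schur}), with $w_j$ in place of $\dot a_j$, gives
$2\dot A\ge A^{-1}$. So $\Tr\ln(\beta^2-t+A^2)$ is nondecreasing for
$0\le t<\beta^2$, while $|a(t)|^2\le|a|^2+tN$. Hence
$V(\sqrt{\beta^2-t},0)\ge V(\beta,0)-t/2$, and (\ref{expand}) yields
\begin{equation}
1-d\le\beta^2 .
\label{ward}
\end{equation}
In particular $\beta\le|\hat\epsilon_N(\beta)|\le2\beta$. For every $\epsilon<0$
the equation $\hat\epsilon_N(\beta)=\epsilon$ therefore has a solution, and all
its solutions lie in $[|\epsilon|/2,|\epsilon|]$.

We can now return to (\ref{alpha}). Let $\mathbb{P}_\beta$ be the Gaussian law
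reweighted by $|\det H|e^{-\beta\phi}$, and let $e^{N\Lambda(\beta)}$ be its
normalizing constant. Equations (\ref{tilt}), (\ref{var}) and (\ref{expand})
give the joint Laplace transform of $\phi$ and ${\cal I}(H)$ under
$\mathbb{P}_\beta$. By Chernoff's bound, for each $h>0$ there is $c_h>0$ such
that, for large $N$,
\begin{equation}
\mathbb{P}_\beta\left(|\phi/N-\hat\epsilon_N(\beta)|>h\ \text{ or }\
|{\cal I}(H)/N-\hat\alpha_N(\beta)|>h\right)\le e^{-c_hN}.
\label{conc}
\end{equation}
Choose $\beta$ with $\hat\epsilon_N(\beta)=\epsilon$. For any event $E$ we have
$W(E)\le e^{N[\Lambda(\beta)+\beta\epsilon]}\,\mathbb{P}_\beta(E)$. To bound the
total weight from below, choose $\beta'$ with
$\hat\epsilon_N(\beta')=\epsilon-h$, where $0<h<1$. Equation (\ref{conc}) at
$\beta'$ gives $W\ge\frac12e^{N[\Lambda(\beta')+\beta'(\epsilon-2h)]}$. At $\beta$
it gives $\Lambda(\beta')\ge\Lambda(\beta)-(\beta'-\beta)\epsilon-o(1)$. Since
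$\beta'$ is bounded and $h$ is arbitrary,
$W\ge e^{N[\Lambda(\beta)+\beta\epsilon-o(1)]}$. Thus
$W(E)/W\le e^{o(N)}\mathbb{P}_\beta(E)$, and the concentration of the index in
(\ref{conc}) carries over to (\ref{alpha}).

By (\ref{stat}) we may restrict the maximization to $a=J^*M$ with $M\ge0$. We
have therefore proved the following general result.

\medskip\noindent
{\em Assume (\ref{norm}), (\ref{kappa}) and $\tau_N\to0$. For $\beta>0$ let
$A=T[M]$, where the positive semidefinite matrix $M$ maximizes
\begin{equation}
\tr\ln\left(\beta^2+T[M]^2\right)-\tr\left(M\,T[M]\right),
\label{Mproblem}
\end{equation}
and define $\hat\epsilon_N$ and $\hat\alpha_N$ by (\ref{param}). If $\epsilon<0$
and $\hat\epsilon_N(\beta_N)=\epsilon$, then}
\begin{equation}
\alpha_N(\epsilon)=\hat\alpha_N(\beta_N)+o(1).
\label{general}
\end{equation}

The bounds in the Theorem will follow from one inequality for these maximizers,
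\begin{equation}
\tr A^2\le b^2d+o(1),\qquad\text{where }b\ge1\text{ and }b+1/b=|\epsilon_0|.
\label{key}
\end{equation}
At $s=0$, Eq.~(\ref{stat}) gives $|a|^2=Nd$. So by (\ref{Jnorm}), inequality
(\ref{key}) always holds with $b=\sqrt\kappa$, which is the case needed for the
second half of (i).

To derive (\ref{key}) under the hypothesis of (ii), let $\beta_0$ solve
$\hat\epsilon_N(\beta_0)=\epsilon_0$. Since $G(v)\ge\frac23v^{3/2}$,
Eq.~(\ref{general}) shows that $d\to0$ at $\beta_0$. Hence
$\beta_0+1/\beta_0\to|\epsilon_0|$, and so $\epsilon_0\le-2$. As $\|A\|$ is
bounded, it also follows that $V(\beta_0,0)\le\ln\beta_0+o(1)$. In other words,
\begin{equation}
\tr\ln\left(1+J(a)^2/\beta_0^2\right)\le|a|^2/N+o(1)
\qquad\text{uniformly in }a\ge0 .
\end{equation}
Take $a=hw$, let $N\to\infty$ and then $h\to0$. This shows that every limit point
of $\beta_0$ is at least $1$, so $\beta_0\to b$. Next take $h$ times a maximizer
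of $F_{\beta,0}$, and use $\ln(1+y)\ge y-y^2/2$ and the bound on $\|A\|$. The
same two limits give (\ref{key}).

Now fix $\epsilon<0$. Pass to a subsequence along which
$\alpha_N(\epsilon)\to\alpha(\epsilon)$, $\beta_N\to\beta$, and the eigenvalue
distribution of $v(A)$ converges. These distributions are supported in a fixed
compact subset of $[0,1)$. Denote limiting averages by an overbar, and put
$d=\overline v$ and $r=\beta/b$. Then
\begin{equation}
\pi\alpha(\epsilon)=\overline{G(v)},\qquad|\epsilon|=\beta+\frac{1-d}\beta,\qquad
1-d\le\beta^2,\qquad\overline{v/(1-v)}\le d/r^2 .
\label{limit}
\end{equation}
If $d=0$ then $\alpha(\epsilon)=0$, so suppose that $d>0$. Apply Jensen's
inequality to $1/(1-v)$ with the probability weight $v/d$. The last relation in
(\ref{limit}) gives $\overline{v^2}\le(1-r^2)d$, and hence $d\le1-r^2$. It also
gives $\overline{v^2/(1-v)}\le(r^{-2}-1)d$. Furthermore,
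\begin{equation}
G(v)=v^{3/2}\int_0^1\sqrt{\frac u{1-uv}}\,du
\le v^{3/2}\min\left\{\frac\pi2,\ \frac2{3\sqrt{1-v}}\right\}.
\end{equation}
The Cauchy-Schwarz inequality now yields the two bounds
\begin{equation}
\alpha(\epsilon)\le\frac d2\sqrt{1-r^2},\qquad
\alpha(\epsilon)\le\frac{2d}{3\pi}\sqrt{r^{-2}-1}.
\label{two}
\end{equation}

To express these in terms of the energy, let $b'=\beta/\sqrt{1-d}$. The
inequalities $1-d\le\beta^2$ and $d\le1-r^2$ say that $1\le b'\le b$. With
$\lambda=\ln(b/b')$ we have
\begin{equation}
r^2=(1-d)e^{-2\lambda},\qquad
\frac\epsilon{\epsilon_0}=\sqrt{1-d}\;\frac{\cosh(\ln b-\lambda)}{\cosh(\ln b)}
\le\frac{\sqrt{1-d}}{\cosh\lambda}.
\label{geom}
\end{equation}
Thus $d>0$ forces $\epsilon>\epsilon_0$. This proves that $\alpha$ vanishes for
$\epsilon\le\epsilon_0$, and completes (i). Writing $D=1-\epsilon^2/\epsilon_0^2$,
we read off from (\ref{geom}) that $d+(1-d)\tanh^2\lambda\le D$. Consequently
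\begin{equation}
1-r^2\le d+2(1-d)\tanh\lambda\le d+2\sqrt{D-d}\le2\sqrt D .
\end{equation}
Together with $d\le D$ and the first bound in (\ref{two}), this proves
(\ref{fivefourths}).

As $\epsilon\downarrow\epsilon_0$, both $d$ and $\lambda$ tend to zero. Put
$u=d+2\lambda$ and $p=d/u\in(0,1]$, and note that $\tanh(\ln b)=\zeta$. If
$\zeta=0$ then $b=1$, so $\lambda=0$ and $p=1$. In all cases (\ref{geom}) gives
$r^{-2}-1\sim u$ and $1-\epsilon/\epsilon_0\sim\frac u2[p+(1-p)\zeta]$. The second
bound in (\ref{two}) becomes
\begin{equation}
\frac{\alpha(\epsilon)}{(1-\epsilon/\epsilon_0)^{3/2}}
\le\frac{4\sqrt2}{3\pi}\,\frac p{[p+(1-p)\zeta]^{3/2}}\,[1+o(1)].
\label{amp}
\end{equation}
For $\zeta>0$ the right side is largest at $p=\min\{1,2\zeta/(1-\zeta)\}$. This
gives (\ref{threehalves}) and completes (ii).

We turn to the examples that prove (iii). Divide the coordinates into about
$\sqrt N$ blocks, each of dimension $n\approx\sqrt N$. Let $\phi$ be a sum of
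independent isotropic fields, one on each block, with covariances
$nf(|{\bf x}-{\bf y}|^2/2n)$, where $f(y)=1-b^{-2}+b^{-2}e^{-b^2y}$. The
parameter $b\ge1$ varies from block to block within a bounded range, and has
limiting distribution $\nu$. On each block
$T[M]=(b^2/n)[(\Tr M)I+2M]$, so (\ref{norm}) and (\ref{kappa}) hold and
$\tau_N\to0$.

With $b_n^2=b^2(1+2/n)$ we have $\Tr(MT[M])\ge\Tr(T[M]^2)/b_n^2$ on each block,
with equality when $M$ is scalar. The maximum of (\ref{Mproblem}) is therefore
attained when $A^2=\max(b_n^2-\beta^2,0)$ on each block. Equation
(\ref{general}) gives the limiting curve in parametric form,
\begin{equation}
|\epsilon|=\beta+\int\min\left(\frac\beta{b^2},\frac1\beta\right)d\nu(b),\qquad
\alpha=\int\alpha_{sc}(\beta/b)\,d\nu(b),
\label{blocks}
\end{equation}
in which $|\epsilon|$ increases strictly with $\beta$.

A point mass recovers the curve of Bray and Dean. This gives $\chi=3/2$, and
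gives equality in (\ref{threehalves}) whenever $K=1$. The choice
$\nu=p\delta_b+(1-p)\delta_1$ with $b>1$ has threshold $\epsilon_0=-(b+1/b)$.
Near it $\alpha=p\,\alpha_{sc}(\beta/b)$ and
$1-\epsilon/\epsilon_0\sim(1-\beta/b)[p+(1-p)\zeta]$. So (\ref{amp}) is an
equality for every $p$, and $K$ is always attained.

For $\chi>3/2$, let $\nu$ have density proportional to $(2-b)^{\chi-5/2}$ on
$[1,2]$. As $\beta\uparrow2$, $\alpha$ is then of order $(2-\beta)^\chi$, while
$\epsilon-\epsilon_0$ is of order $2-\beta$.

Finally, take $\nu=h\delta_{1+h}+(1-h)\delta_1$ and $\beta=1$. As $h\to0$ we find
$\epsilon-\epsilon_0\sim3h^2$, while $\alpha$ is of order $h^{5/2}$. The exponent
$5/4$ is thus optimal, and the proof of the Theorem is complete.

The Gaussian landscapes most like a glass former are those built from few-body
terms, and these fall under the first half of (i). Suppose that, in some linear
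coordinates, $\phi$ is a sum of independent stationary terms, each involving at
most $z$ coordinates. In the normalization (\ref{norm}), let $e_1,\dots,e_N$ be
unit vectors along these axes. Each wave vector is orthogonal to all but $z$ of
them. Hence $|\sum_iy_ie_i|^2=\int(\sum_iy_i\,p\cdot e_i)^2d\mu\le z|y|^2$, which
implies $\sum_{ij}(e_i\cdot e_j)^4\le zN$. The masses
$\mu_i=\mu(p\cdot e_i\ne0)$ sum to at most $zN$, and $q(e_i)\ge1/\mu_i$ by
Cauchy-Schwarz. Therefore
\begin{equation}
\frac Nz\le\sum_iq(e_i)\le(N\tau_N)^{1/2}(zN)^{1/2},\qquad\text{so that}\qquad
\tau_N\ge z^{-3}.
\end{equation}
For fixed $z$, and under (\ref{kappa}), such a landscape has no threshold at all.

Without Gaussianity, by contrast, a linear law is easy to obtain. The field
$\sum_i\cos(x_i-\vartheta_i)$, with independent uniform phases, is stationary,
and its critical points of index $\alpha N$ have energy exactly $N(2\alpha-1)$.
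Our bounds concern the approach to the threshold and the flat measure. They do
not exclude a nearly straight stretch of the curve at higher energies, and they
say nothing about the bias of a numerical search.

To summarize, among stationary Gaussian landscapes with bounded normalized
mean-square Hessian, those with a threshold energy are exactly those with
$\tau_N\to0$, and their index-energy relation is given by (\ref{general}).
Anisotropy can destroy the threshold or raise the exponent above the value $3/2$
found by Bray and Dean, but it cannot lower it.

\begin{thebibliography}{99}

\bibitem{num}
L. Angelani, R. Di Leonardo, G. Ruocco, A. Scala and F. Sciortino,
Phys. Rev. Lett. {\bf 85}, 5356 (2000);
K. Broderix, K. K. Bhattacharya, A. Cavagna, A. Zippelius and I. Giardina,
Phys. Rev. Lett. {\bf 85}, 5360 (2000);
T. S. Grigera, A. Cavagna, I. Giardina and G. Parisi,
Phys. Rev. Lett. {\bf 88}, 055502 (2002).

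\bibitem{local}
J. P. K. Doye and D. J. Wales, J. Chem. Phys. {\bf 116}, 3777 (2002);
M. S. Shell, P. G. Debenedetti and A. Z. Panagiotopoulos,
Phys. Rev. Lett. {\bf 92}, 035506 (2004);
D. Coslovich, A. Ninarello and L. Berthier, SciPost Phys. {\bf 7}, 077 (2019).

\bibitem{fyod}
Y. V. Fyodorov, Phys. Rev. Lett. {\bf 92}, 240601 (2004).

\bibitem{BD}
A. J. Bray and D. S. Dean, Phys. Rev. Lett. {\bf 98}, 150201 (2007);
arXiv:cond-mat/0611023.

\bibitem{iso}
J.-M. Aza\"{\i}s and C. Delmas, arXiv:2503.20397;
A. Auffinger and Q. Zeng, arXiv:2206.13834.

\bibitem{linear}
Y. V. Fyodorov, arXiv:1307.2379, Appendix;
D. Cheng and A. Schwartzman, arXiv:1911.08100.

\bibitem{waves}
B. Lacroix-A-Chez-Toine, S. Belga Fedeli and Y. V. Fyodorov,
J. Math. Phys. {\bf 63}, 093301 (2022).

\bibitem{BBM}
G. Ben Arous, P. Bourgade and B. McKenna,
Commun. Pure Appl. Math. {\bf 77}, 1302 (2024); arXiv:2105.05051.

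\bibitem{KR}
R. J. Adler and J. E. Taylor, {\em Random Fields and Geometry}
(Springer, New York, 2007);
D. Armentano, J.-M. Aza\"{\i}s and J. R. Le\'on,
Ann. Appl. Probab. {\bf 35}, 1828 (2025).

\bibitem{free}
A. S. Bandeira, M. T. Boedihardjo and R. van Handel,
Invent. Math. {\bf 234}, 419 (2023).

\bibitem{tchak}
C. Bayer and J. Teichmann, Proc. Amer. Math. Soc. {\bf 134}, 3035 (2006).

\bibitem{HJ}
F. Guerra, Fields Inst. Commun. {\bf 30}, 161 (2001);
J.-C. Mourrat, Ann. Henri Lebesgue {\bf 4}, 453 (2021).

\end{thebibliography}

\end{document}
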